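# TEAM CONTRACT DESIGN WITH PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a principal who hires a team of $n$ agents and has only predictions of their costs and outcome distributions. Rewards lie in $[1,R]$. With one agent, accurate predictions are known to give near-optimal profit. We show that this fails for teams: if every agent knows his own payment rule, arbitrarily accurate predictions cannot improve on the trivial approximation ratio $R$. Our main result is that hidden randomization removes the obstacle for every team. We give a transformation that turns any approximate equilibrium of any contract into an exact equilibrium of a new contract with almost the same profit. It uses no information about actions, costs or outcome distributions. Consequently, prediction error $1+\epsilon$ costs only $O(R\sqrt{n\epsilon})$ against the best of all contracts, and this is tight. A second transformation keeps payments bounded, and we determine the best possible rate in that case as well.

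## 1 INTRODUCTION

In a principal-agent problem, a principal pays for observed outcomes in order to influence actions that she cannot observe. The right payments depend on the agents' costs and outcome distributions, which she usually has to estimate.

Anonymous (2027) studies this problem for one agent and linear contracts. That paper observes that a small prediction error can change the best response drastically. Its algorithms are nevertheless *consistent* (near-optimal under small errors) and *robust* (within a factor $R$ under any error). It leaves richer contracts and other kinds of predictions open.

For one agent, even general contracts can be protected against small errors. The principal gives him a small share of her profit, so that any remaining deviation hurts her only slightly (Carroll & Meng, 2016; Dütting et al., 2021). This argument fails in a team. A deviation that is harmless, or even helpful, to the principal can destroy the incentives of another agent.

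In this work, we ask whether consistency is possible for teams, with no assumption on how actions interact. Our contributions are as follows.

- We show that it is impossible with contracts under which each agent knows his own payment rule (Theorem 1). These include ordinary contracts, public lotteries and confidential offers.
- We give a black-box transformation from approximate to exact incentives for teams (Theorem 2). It yields a polynomial-time algorithm that loses $O(R\sqrt{n\epsilon})$ against the best contract, whatever the numbers of actions and outcomes (Theorem 3). This loss is optimal (Theorem 6). Against linear or budget-respecting benchmarks the algorithm is also robust (Theorem 4). The agents themselves need not know the instance (Theorem 5).
- We give a second transformation that inflates the largest payment by only $O(n)$ (Theorem 7). This factor is necessary. For fixed $n$ and $R$, the cost of repairing an incentive violation $\eta$ then becomes $2^{-\Theta(\sqrt{\log(1/\eta)})}$ instead of $\Theta(\sqrt\eta)$ (Theorem 8).

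### 1.1 Related Works

**Algorithms with Predictions.** Mitzenmacher & Vassilvitskii (2022) survey the area. Xu & Lu (2022) and Agrawal et al. (2022) bring it to mechanism design. We take our error measure, reward range and objectives from Anonymous (2027).

**Contract Theory.** For one agent, the square-root price of small errors appears in Carroll & Meng (2016), Dütting et al. (2021), Bernasconi et al. (2024) and Bacchiocchi et al. (2025). We use their idea of sharing the principal's profit.

Team contracts go back to Holmström (1982), and their algorithmic study to Babaioff et al. (2006). Dai & Toikka (2022) study worst-case guarantees against arbitrary unknown actions. Dütting et al. (2025) give black-box transformations between equilibrium notions for submodular and XOS rewards. These lose a constant factor and query the true reward function, but for submodular rewards they control all equilibria, which ours do not.

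Our contracts are the mediated contracts of Myerson (1982) and Rahman & Obara (2010). Cacciamani et al. (2024) compute near-optimal ones by linear programming when the instance is known. The closest idea is due to Rahman (2012), who motivates an agent through rare secret tests in which the others take prescribed actions. His payments come from exact knowledge of the instance. Without that knowledge, the principal cannot ensure that the others act as prescribed. Our new step is to let them choose the test, and to pay them for making it work against an adversarial copy of the tested agent.

Our analysis uses team-maxmin equilibria (von Stengel & Koller, 1997). Theorem 5 is in the spirit of Kajii & Morris (1997) and of the potential argument of Ui (2001). To our knowledge, no earlier transformation achieves vanishing loss for general teams without knowing the instance.

## 2 SETUP

There are $n\ge2$ agents and $O$ outcomes, and outcome $o$ has a known reward $r_o$. Agent $i$ has a finite action set $A_i$ with costs $c_i(a_i)$. A profile $a\in A=\prod_iA_i$ yields outcome $o$ with probability $F_a(o)$. An *instance* is a pair $(F,c)$.

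**Contract.** A contract consists of finite message sets $M_i$, a distribution $\mu$ on message profiles, and payments $t_i(m,o)\ge0$. The principal commits to it publicly, draws $m\sim\mu$, and shows $m_i$ to agent $i$ only. The agents then act simultaneously. They send no reports.

**Incentivized Strategies.** A strategy $s_i$ maps messages to distributions on $A_i$. For a profile $s$, let $W(s)$ be the expected reward, $T_i(s)$ the expected payment to $i$, and $K_i(s_i)$ his expected cost. His utility is $U_i=T_i-K_i$. The *regret* of $s$ is
$$\mathrm{Reg}(s)=\sum_i\Big(\max_{s_i'}U_i(s_i',s_{-i})-U_i(s)\Big).$$
An *equilibrium* is a profile with zero regret. One exists by Nash's theorem.

**Profit of the Principal.** The profit at $s$ is $P(s)=W(s)-\sum_iT_i(s)$. The profit $p(C)$ of a contract $C$ is the largest profit among its equilibria. This is the usual team version of breaking ties in the principal's favor. Some selection is unavoidable: if success requires everyone's effort, universal shirking is an equilibrium of every contract.

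### 2.1 Prediction

The principal receives a predicted instance $(\hat F,\hat c)$. Except in Theorem 5, the agents know the true instance.

**Definition 1 (Prediction Error).** *The error is at most $\gamma$ if every predicted probability and cost is within a factor $\gamma$ of its true value.*

**Definition 2 (Approximation Ratio).** *For a class $\mathcal C$ of contracts, let $\mathrm{OPT}_{\mathcal C}=\sup_{C\in\mathcal C}p(C)$ in the true instance. The approximation ratio of an algorithm is $\mathrm{OPT}_{\mathcal C}$ divided by its expected profit, and is infinite if that profit is not positive.*

**Consistency** asks for a ratio that tends to 1 as the tolerated error tends to 1. **Robustness** asks for a bounded ratio under any error.

**Assumption 1.** *In both the true and the predicted instance:*

**A1** *Every agent has a zero-cost action.*

**A2** *Rewards lie in $[1,R]$, where $R>1$, and costs lie in $[0,R]$.*

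### 2.2 Classes of Contracts

A contract is:

- *ordinary* if each agent has only one possible message;
- *disclosed* if $t_i(m,o)$ depends only on $m_i$ and $o$;
- *linear* if $t_i(m,o)=\alpha_i(m)r_o$ with $\sum_i\alpha_i(m)\le1$;
- *safe* if $\sum_it_i(m,o)\le r_o-1$ for all $m$ and $o$.

Replacing $\alpha_i(m)r_o$ by $\alpha_i(m)(r_o-1)$ makes a linear contract safe. This preserves all regrets and does not lower any profit.

Our benchmark $\mathcal C$ is the class of linear, safe, or all contracts. The output of an algorithm need not lie in $\mathcal C$. For the linear benchmark, only costs and expected rewards $\sum_oF_a(o)r_o$ need to be predicted, and Definition 1 is applied to these numbers.

## 3 THE CHALLENGE OF CASCADING BEST RESPONSES

In all our examples rewards are $1$ or $R$. We describe them in *normalized units*: rewards are 0 or 1, money is measured in multiples of $R-1$, and normalized profit $x$ means profit $1+(R-1)x$. With two outcomes, an agent's *bonus* is his payment on success minus his payment on failure.

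Consider two agents with the following success probabilities.

| | shirk (cost 0) | work (cost 1/16) |
|---|---|---|
| low (cost 0) | 0 | 0 |
| middle (cost 3/8) | 0 | 1/2 |
| high (cost 3/4) | 3/4 | 1 |

Paying $3/4$ to the row agent and $1/8$ to the column agent on success makes (middle, work) an equilibrium with profit $1/16$. Now raise the cost of middle by any positive amount, and take any ordinary contract.

If the row agent's bonus is below $3/4$, he plays low. Otherwise high strictly dominates middle. The column agent then works only for a bonus of at least $1/4$. If he never works, the row agent plays high only for a bonus of at least 1. So whenever success is possible, the whole reward is paid out.

The optimal ordinary profit has therefore dropped from $1/16$ to 0. The collapse started with an agent working *harder*, so a share of the profit would not have prevented it. In larger teams the loss can be total.

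**Theorem 1 (Impossibility Result).** *For every $R>1$ and $\delta>0$ there is a prediction, with two outcomes and at most three actions per agent, with the following property. For every $\gamma>1$ and every randomized algorithm that outputs disclosed contracts, there is an instance with error at most $\gamma$ on which the algorithm earns at most $1+\delta$, while an ordinary linear contract earns at least $R-\delta$.*

## 4 CONTROLLED TRIALS

By Theorem 1, an agent's pay must depend on something he does not see. Our first algorithm gives each agent one of three roles.

A *worker* normally produces together with the other workers. His original contract is settled only in rare trials, which he cannot tell apart from production. In a trial his colleagues are *partners*, so deviations by other workers do not affect this part of his pay.

The partners must in turn preserve the worker's incentives. For this purpose they are also matched with a *control*, who simply best-responds to the original contract. Partners gain when the worker earns more and lose when the control earns more.

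---
**Algorithm 1** Controlled Trials

**Require:** a contract $C$ with payments at most $H$, where $H\ge R$; a parameter $\kappa\in(0,1]$

1. Set $\tau=\kappa^2/n$, $\ q=\kappa^3R/(8n^4H)$, $\ w=1-2nq+q$, $\ \lambda=2(n-1)/\tau$.
2. Draw $m\sim\mu$ and, independently, a scene from the table.
3. Tell agent $j$ only $m_j$ and his own role. Pay as in the table, where $t_i=t_i(m,o)$.

| Scene | Probability | Roles | Payments |
|---|---|---|---|
| production | $1-2nq$ | all workers | $w\kappa(r_o-1)/(1-2nq)$ to each |
| trial $i$ | $q$ for each $i$ | $i$ worker, others partners | $w(1-\kappa)t_i/q$ to $i$; $\lambda(1-\kappa)t_i$ to each partner |
| control $i$ | $q$ for each $i$ | $i$ control, others partners | $t_i$ to $i$; $\lambda(H-t_i)$ to each partner |

---

The algorithm never looks at the instance. Its analysis rests on the following form of the theorem of von Stengel & Koller (1997).

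**Lemma 1.** *Let $V_1,\dots,V_d$ and $\mathcal Z$ be polytopes. Let $\Phi(v,z)$ be affine in each $v_k\in V_k$ separately and affine in $z\in\mathcal Z$. If $v^*$ maximizes $\min_z\Phi(v,z)$, then some minimizer $z^*$ of $\Phi(v^*,\cdot)$ is such that each $v_k^*$ maximizes $\Phi(\cdot,v^*_{-k},z^*)$.*

**Theorem 2 (From Approximate to Exact Incentives).** *Let $C'$ be the output of Algorithm 1. In every instance, and for every strategy profile $s$ of $C$,*
$$p(C')\ \ge\ P(s)-\frac{\mathrm{Reg}(s)}{\kappa}-2n\kappa R.$$
*In particular, if $\mathrm{Reg}(s)\le\eta$ with $0<\eta\le 2nR$, then $\kappa=\sqrt{\eta/(2nR)}$ gives a loss of at most $\sqrt{8nR\eta}$.*

*Proof Sketch.* Workers and partners all maximize one function, and controls minimize it. Against optimal controls, this function is essentially $\kappa$ times the principal's profit minus the workers' regret against their partners. The maximizers can secure about $\kappa P(s)-\mathrm{Reg}(s)$ by all playing $s$. By Lemma 1, some exact equilibrium secures at least as much. Regret is nonnegative, so the profit in that equilibrium is high. □

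To use predictions, we first find a good approximate equilibrium. Call a contract *direct* if $M_i=A_i$, and let *obedience* be the profile in which every agent plays his message.

---
**Algorithm 2** Controlled Trials with Predictions

**Require:** a prediction, a tolerance $\epsilon\in(0,1/10]$, a benchmark class $\mathcal C$

1. Consider direct contracts in $\mathcal C$ with $\mu(a)\ge\epsilon/(n|A|)$ for all $a$. Maximize the predicted profit of obedience, subject to its predicted regret being at most $5\epsilon R$.
2. Divide all payments by $(1+\epsilon)^2$. If $\mathcal C$ is the linear class, make the contract safe as in Section 2.2.
3. Return the output of Algorithm 1 with $\kappa=\sqrt{5\epsilon/n}$.

---

**Observation 1 (Polynomial Complexity).** *Step 1 is a feasible linear program with bounded objective, of size polynomial in that of the prediction.*

Indeed, in the variables $\mu(a)$ and $\mu(a)t_i(a,o)$, the profit and the class constraints are linear. The regret is a sum, over agents and recommended actions, of maxima of linear functions. For feasibility, pay nothing, recommend a uniformly random profile with probability $\epsilon/n$, and recommend zero-cost actions otherwise.

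**Lemma 2.** *Let two instances be within a factor $1+\epsilon$ of each other. Suppose $s$ has profit $P\ge0$ and regret $\eta$ under a contract in the first. After payments are divided by $(1+\epsilon)^2$, it has profit at least $P/(1+\epsilon)$ and regret at most $(1+2\epsilon)\eta+4\epsilon R$ in the second.*

**Theorem 3 (Approximation Ratio).** *Let $\delta=10R\sqrt{n\epsilon}$. If the error is at most $1+\epsilon$, Algorithm 2 earns at least $\mathrm{OPT}_{\mathcal C}-\delta$. For $\delta<1$, its ratio is thus at most $1/(1-\delta)$.*

**Theorem 4 (Robustness).** *Let $\mathcal C$ be the linear or the safe class, and let $\delta<1$ be as above. Under any error, Algorithm 2 earns at least $1-\delta/2$, so its ratio is at most $R/(1-\delta/2)$.*

**Remark 1 (Other Predictions).** *The prediction may also be a contract. Suppose ordinary payments $\hat t$ satisfy $\sum_i\max_o|\hat t_i(o)-t_i^*(o)|\le\eta\le R$. Under $\hat t$, an equilibrium of $t^*$ has regret at most $2\eta$ and loses at most $\eta$ in profit. So Algorithm 1 applied to $\hat t$ earns at least $p(t^*)-\eta-4\sqrt{nR\eta}$.*

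If all agents knew the instance and could report it, a principal could cross-check their reports. Our guarantee needs neither reports nor such knowledge. Suppose the instance depends on a state drawn from a finite set, with a prior known to the agents only. Each agent sees a private signal of the state.

**Theorem 5 (Private Information).** *Let $I$ be any instance for which the prediction has error at most $1+\epsilon$. If the error is at most $1+\epsilon$ in every state, the output of Algorithm 2 has a Bayes–Nash equilibrium with expected profit at least $\mathrm{OPT}_{\mathcal C}(I)-10R\sqrt{n\epsilon}$. For the linear and safe classes, the same holds with 11 in place of 10 if the error bound holds only with probability at least $1-\epsilon/n$.*

Finally, for $R\ge2$ the losses in Theorems 2 and 3 are optimal up to constants.

**Theorem 6 (Tightness).** *Let $n\epsilon\le1/4$.*

*(1) There is a prediction such that every randomized algorithm, on some instance with error at most $1+\epsilon$, earns at least $(R-1)\sqrt{n\epsilon}/16$ less than an ordinary safe contract.*

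*(2) There are an instance, a contract and a profile $s$ with regret $\eta=(R-1)\epsilon/4$ such that no contract earns more than $P(s)-\frac14\sqrt{n(R-1)\eta}$.*

## 5 A LADDER OF TRIALS

Algorithm 1 makes very large payments with very small probability. Our second transformation avoids this by using many levels. Workers at level $\ell+1$ serve as partners for level $\ell$, and each level is half as likely as the one below. A worker learns his level, but not whether he is being tested or acting as a partner.

---
**Algorithm 3** Ladder of Trials

**Require:** a contract $C$ with payments at most $H$; an integer $k\ge1$

1. Set $L=k^2+2k$ and $\omega_1=2^k$. For $1\le\ell\le L$ set $\pi_\ell=2^{-\ell}$, $\ \nu_\ell=2^{-\max\{\ell,k\}}$, $\ \omega_{\ell+1}=\omega_\ell\pi_\ell/(2\nu_\ell)$.
2. For each $\ell\le L$ and each agent $i$, create two scenes. In *trial* $(\ell,i)$, of weight $\pi_\ell/n$, agent $i$ is a level-$\ell$ worker. In *control* $(\ell,i)$, of weight $\nu_\ell/n$, he is a level-$\ell$ control. In both, all others are level-$(\ell+1)$ workers.
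3. For $\ell\le L+1$, let $N_\ell$ be the total weight of the scenes in which a given agent is a level-$\ell$ worker, and set $\sigma_\ell=N_\ell/\omega_\ell$. For $\ell\le L$ set $b_\ell=nN_\ell/\pi_\ell$.
4. Draw $m\sim\mu$ and, independently, a scene with probability proportional to its weight. Tell agent $j$ only $m_j$, his role and his level.
5. With $t_i=t_i(m,o)$, pay the sum of the following.
   - (a) Agent $i$ gets $b_\ell t_i$ in trial $(\ell,i)$, and $t_i$ in control $(\ell,i)$.
   - (b) Each other agent gets $n\sigma_{\ell+1}\omega_\ell\, t_i/\pi_\ell$ in trial $(\ell,i)$, and $n\sigma_{\ell+1}\omega_\ell(H-t_i)/\nu_\ell$ in control $(\ell,i)$.
   - (c) In trial $(\ell,i)$, every agent gets $\sigma_{\ell'}(r_o-b_\ell t_i+4nH)$, where $\ell'$ is his level.

---

**Theorem 7 (Bounded Payments).** *Let $B=\max\{H,R\}$. The output $C'$ of Algorithm 3 has payments in $[0,\,4nH+10nB2^{-k}]$. In every instance, and for every profile $s$ of $C$,*
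$$p(C')\ \ge\ P(s)-28kn^2B\,2^{-k}-(k+1)2^{k^2}\mathrm{Reg}(s).$$

**Remark 2 (Consistency).** *If $\mathrm{Reg}(s)\le\eta\le B/16$, then $k=\lfloor\sqrt{\log_2(B/\eta)}\rfloor-1$ gives a loss of at most $29kn^2B2^{-k}$. For the linear and safe classes, we may use Algorithm 3 in Step 3 of Algorithm 2, with $H=R$ and $\eta=10\epsilon R$. The proofs of Theorems 3 and 4 then give ratios tending to $1$ and $R$ as $\epsilon\to0$, with no payment above $9nR$.*

Both the factor $n$ and the slow rate of the transformation are unavoidable, even for a principal who knows the instance.

**Theorem 8 (Tightness for Bounded Payments).**

*(1) For every $n\ge2$ and $\eta>0$ there is an instance with the following properties. Some ordinary contract with payments at most $H=(R-1)/(2n)$ has a profile with regret at most $\eta$ and profit at least $(R+1)/2-\eta$. Every contract with payments at most $nH/2$ earns at most 1.*

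*(2) For every $\Lambda\ge1$ and integer $J\ge3$ there is a two-agent instance with the following properties. Some ordinary safe contract has a profile $s$ with regret at most $(R-1)(4\Lambda)^{-J^2}$. Every contract with payments at most $\Lambda(R-1)$ earns at most $P(s)-(R-1)(4\Lambda)^{-2J}/7$.*

## 6 CONCLUSIONS

The value of predictions in a team depends on which contracts are available. With disclosed contracts they can be worthless. With hidden randomization, approximate incentives can be made exact at a square-root cost, as for one agent. With bounded payments the cost still vanishes, but more slowly than any power of the violation.

**Open Questions.** Our equilibria may be mixed and depend on the true instance, so the principal cannot name them in advance. Do natural learning dynamics reach them? We also do not know the best robustness that is compatible with consistency for teams.

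## A OMITTED PROOFS

### A.1 Proof of Theorem 1

We use normalized units. There are a leader and $N$ members, with $N$ large. Put $h=1/N$ and $d=N^{-3/2}$. Each member shirks for free or works at cost $d$. The leader has actions low, middle and high, with costs $0$, $(1-h)\xi$ and $\xi$. If $S$ is the set of working members, the success probabilities are
$$f(\text{low},S)=0,\qquad f(\text{middle},S)=(1-h)\mathbf 1[|S|=N],\qquad f(\text{high},S)=h+(1-h)|S|/N.$$
The prediction is $\xi=h$. The true value lies in $[h,\min\{\gamma,2\}h]$.

Give the leader the share $\xi$ and each member the share $d/(1-h)$. Then (middle, all work) is an equilibrium, since every agent is indifferent among his actions. The success probability is $1-h$ and the shares sum to $O(N^{-1/2})$. So the actual profit is at least $R-\delta$ for large $N$.

A disclosed contract offers the leader only finitely many bonuses. By Fubini's theorem, we can fix $\xi$ such that, almost surely, none of the bonuses in the algorithm's output equals $\xi$.

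A leader with bonus below $\xi$ strictly prefers low. A leader with bonus above $\xi$ strictly prefers high to middle, because $f(\text{high},S)-f(\text{middle},S)\ge h$ for all $S$. So middle is never played.

A member's work therefore raises the success probability by at most $1/N$, and he works only for a bonus of at least $dN$. Let $u=|S|/N$. Payments on success are at least $dN|S|=\sqrt Nu$. The normalized profit is thus at most
$$\max_{u\ge0}\,(h+u)\max\{0,1-\sqrt Nu\}\le h+\frac1{4\sqrt N}.$$
This is below $\delta/(R-1)$ for large $N$. □

### A.2 Proof of Lemma 1

Let $\mathcal Z^*$ be the face of $\mathcal Z$ on which $\Phi(v^*,\cdot)$ is minimal. Define
$$D(v,z)=\sum_k\big[\Phi(v_k,v^*_{-k},z)-\Phi(v^*,z)\big],$$
which is affine in $v$ and affine in $z$. For each vertex $z$ of $\mathcal Z$,
$$\Phi(v^*+h(v-v^*),z)=\Phi(v^*,z)+hD(v,z)+O(h^2).$$

Suppose some $v$ had $D(v,\cdot)>0$ on all of $\mathcal Z^*$. For small $h>0$, the left side would exceed $\min_z\Phi(v^*,z)$ at every vertex of $\mathcal Z^*$. By continuity it would do so at every other vertex too. This contradicts the choice of $v^*$.

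Hence $\max_v\min_{z\in\mathcal Z^*}D(v,z)\le0$. By the minimax theorem, some $z^*\in\mathcal Z^*$ has $D(v,z^*)\le0$ for all $v$. Taking $v$ to differ from $v^*$ in one coordinate proves the claim. □

### A.3 Proof of Theorem 2

A strategy of agent $j$ in $C'$ is a triple $(x_j,y_j,z_j)$ of strategies in $C$, used as worker, partner and control. The symbols $W,T_i,K_i,U_i$ refer to $C$. Define
$$G(x,y)=W(x)-\sum_iT_i(x_i,y_{-i}),$$
$$\Phi(x,y,z)=\kappa G(x,y)+\sum_i\big[U_i(x_i,y_{-i})-U_i(z_i,y_{-i})\big]-\tau\sum_iK_i(y_i).$$

**Equilibrium.** The three roles have probabilities $w$, $2(n-1)q$ and $q$. So the utility of agent $j$ in $C'$ is the sum of
$$w\big[\kappa(W(x)-1)+(1-\kappa)T_j(x_j,y_{-j})-K_j(x_j)\big],$$
$$q\lambda\Big[\sum_{i\ne j}\big((1-\kappa)T_i(x_i,y_{-i})+H-T_i(z_i,y_{-i})\big)-\tau K_j(y_j)\Big],$$
$$q\,U_j(z_j,y_{-j}).$$
Among his own strategies, these terms involve only $x_j$, only $y_j$ and only $z_j$, respectively. As functions of that variable they equal $w\Phi$, $q\lambda\Phi$ and $-q\Phi$, up to additive constants.

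The function $\Phi$ is affine in each $x_j$ and each $y_j$. It is jointly affine in $z$, because no term contains two controls. Let $(x^*,y^*)$ maximize $\min_z\Phi$, and take $z^*$ from Lemma 1. Then $(x^*,y^*,z^*)$ is an equilibrium of $C'$.

**Value.** Evaluating at $z=x^*$, and then comparing with $(x,y)=(s,s)$, gives
$$\kappa G(x^*,y^*)\ge\min_z\Phi(x^*,y^*,z)\ge\min_z\Phi(s,s,z)\ge\kappa P(s)-\mathrm{Reg}(s)-\tau nR.$$
Since $\tau n=\kappa^2$, we obtain $G(x^*,y^*)\ge P(s)-\mathrm{Reg}(s)/\kappa-\kappa R$.

**Profit.** The expected reward is at least $W(x^*)-2nqR$. In expectation:

- workers receive at most $n\kappa R+\sum_iT_i(x_i^*,y_{-i}^*)$;
- controls receive at most $nqH$;
- partners receive at most $2nq\cdot n\lambda H\le4n^4qH/\kappa^2$.

Moreover, $2nqR+nqH+4n^4qH/\kappa^2\le7n^4qH/\kappa^2\le\kappa R$. So the profit is at least $G(x^*,y^*)-(n+1)\kappa R$. The theorem follows because $n+2\le2n$. Note that A1 was not used. □

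### A.4 Proof of Lemma 2

Put $g=1+\epsilon$, and let primes refer to the scaled contract in the second instance. At every profile,
$$W'\ge W/g,\qquad T_i/g^3\le T_i'\le T_i/g,\qquad K_i/g\le K_i'\le gK_i.$$
For linear contracts, this needs only the bounds on expected rewards and costs. Hence $P'\ge P/g$, and $U_i'\le U_i/g$ at every profile. Also $U_i'\ge U_i/g-2\epsilon(T_i+K_i)$, because $g-1/g\le2\epsilon$. Therefore
$$\mathrm{Reg}'(s)\le\eta+2\epsilon\sum_i\big(T_i(s)+K_i(s_i)\big).$$
Since $P\ge0$, we have $\sum_iT_i(s)\le R$. By A1 every agent can secure utility 0, so $\sum_iK_i(s_i)\le R+\eta$. □

### A.5 Proofs of Theorems 3 and 4

Take a contract in $\mathcal C$ and an equilibrium with profit $p^*\ge1$ in the true instance. The supremum of such $p^*$ is $\mathrm{OPT}_{\mathcal C}$, because the zero contract earns at least 1.

We may assume that the contract is direct and the equilibrium is obedience. To see this, let the principal simulate the messages and strategies, recommend the resulting profile $a$, and pay $\mathbb E[t_i(m,o)\mid a]$. This preserves the class and the profit, and every deviation was already available in the original contract.

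By Lemma 2, scaling this contract gives predicted profit at least $p^*/(1+\epsilon)$ and predicted regret at most $4\epsilon R$. In the variables of the linear program, mix it with weight $\epsilon/n$ on the unpaid uniform recommendation. The latter has regret at most $nR$, and regret is convex. So the mixture is feasible, and the value of Step 1 is at least $(1-\epsilon/n)p^*/(1+\epsilon)$.

Now apply Lemma 2 from the prediction to the true instance. After Step 2, obedience satisfies
$$P\ge\frac{1-\epsilon/n}{(1+\epsilon)^2}\,\mathrm{OPT}_{\mathcal C}\ge\mathrm{OPT}_{\mathcal C}-3\epsilon R,\qquad \mathrm{Reg}\le(1+2\epsilon)5\epsilon R+4\epsilon R\le10\epsilon R.\tag{1}$$
By Theorem 2, the total loss is at most
$$3\epsilon R+10\epsilon R/\kappa+2n\kappa R=\big(3\sqrt{\epsilon/n}+4\sqrt5\big)R\sqrt{n\epsilon}\le9.7R\sqrt{n\epsilon}.$$
The ratio bound follows from $\mathrm{OPT}_{\mathcal C}\ge1$. This proves Theorem 3.

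For Theorem 4, the contract after Step 2 is safe. In any instance it has an equilibrium, whose profit is at least 1. Applying Theorem 2 to this equilibrium gives profit at least $1-2n\kappa R\ge1-\delta/2$. Finally, $\mathrm{OPT}_{\mathcal C}\le R$. □

### A.6 Proof of Theorem 5

Form a new instance in which an action of agent $i$ is a map from his signals to $A_i$. Its costs and outcome distributions are the averages under the prior. It satisfies A2, so Theorem 2 applies. The equilibria of a contract in this instance are Bayes–Nash equilibria of the original game.

Consider the profile that obeys the message whatever the signal. Its profit is the average of its profits in the individual states. Its regret is at most the average of its regrets, because knowing the state can only help a deviator.

The proof of Theorem 3 bounds the value of Step 1 in terms of any instance $I$ within the tolerance. Hence (1) holds with $\mathrm{OPT}_{\mathcal C}(I)$ in every accurate state, and Theorem 2 gives the first claim.

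In an inaccurate state, obedience under a safe contract has profit at least 1 and regret at most $2nR$. Such states add at most $(\epsilon/n)(R+2nR/\kappa)\le1.1R\sqrt{n\epsilon}$ to the loss of $9.7R\sqrt{n\epsilon}$. □

### A.7 Proof of Theorem 6

We use normalized units. Put $\Delta=\sqrt{\epsilon/(4n)}$, so that $n\Delta\le1/4$. Each agent is idle, careless or careful. The outcomes are:

- $o_i$ for each agent $i$, with reward 1 and probability $1/(2n)$ unless $i$ is idle, in which case it has probability 0;
- *good*, with reward 1 and probability $1/4+\Delta\cdot\#\text{careful}$;
- *bad*, with reward 0 and the remaining probability.

Idling is free, and being careless costs $1/(4n)$. Being careful costs $1/(4n)$ in instance $I_0$, which is also the prediction. It costs $(1+\epsilon)/(4n)=1/(4n)+\Delta^2$ in instance $I_1$.

In $I_0$, pay agent $i$ the amount $1/2$ on $o_i$. All being careful is then an equilibrium with profit $1/2+n\Delta$. In $I_1$, also pay each agent $\Delta$ on *good*. All being careful is again an equilibrium, with profit at least $1/2+n\Delta/2$. Both contracts are ordinary and safe.

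Now fix any contract. Call a message $m_i$ *generous* if $\mathbb E[t_i(m,\text{good})\mid m_i]\ge\Delta$. Let $X\le n$ be the expected number of agents with a generous message. Such an agent can secure $\Delta/4$ by idling. So in equilibrium the agents' utilities sum to at least $\Delta X/4$.

Reward minus total cost is at most $1/2+\Delta\cdot\#\text{careful}$. In $I_1$, being careful rather than careless moves probability $\Delta$ from *bad* to *good* at cost $\Delta^2$. It therefore requires a generous message. Thus the profit is at most
$$\tfrac12+n\Delta-\tfrac14\Delta X\ \text{ in }I_0,\qquad \tfrac12+\tfrac34\Delta X\ \text{ in }I_1.$$
The two losses are at least $\Delta X/4$ and $\Delta(n/2-3X/4)$. Their average with weights $3/4$ and $1/4$ is $n\Delta/8=\sqrt{n\epsilon}/16$, for every contract. This proves (1).

For (2), use the first contract in $I_1$, with everyone careful. The regret is $n\Delta^2=\epsilon/4$ and the profit is $1/2+n\Delta$. Every contract earns at least $n\Delta/4=\frac14\sqrt{n\cdot n\Delta^2}$ less. □

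### A.8 Proof of Theorem 7

**Parameters.** With $\pi_0=\nu_0=\pi_{L+1}=0$,
$$N_\ell=\pi_\ell/n+(1-1/n)(\pi_{\ell-1}+\nu_{\ell-1})\le2^{2-\ell}.$$
Also $\omega_{\ell+1}\ge\omega_\ell/2$, so $\omega_\ell\ge2^{k+1-\ell}$. Hence
$$b_\ell\le4n,\qquad\sigma_\ell\le2^{1-k},\qquad\sigma_{\ell+1}\omega_\ell=2N_{\ell+1}\nu_\ell/\pi_\ell\le4\nu_\ell.$$
In each scene an agent receives one payment of type (a) or (b), and it lies in $[0,4nH]$. A payment of type (c) lies in $[0,10nB2^{-k}]$. This proves the payment bound.

The sequence $\omega_\ell$ rises to $\omega_k=2^{k+(k-1)(k-2)/2}\le2^{k^2}$ and then halves at each step. So
$$\sum_{\ell\le L}\omega_\ell\le(k+1)2^{k^2},\qquad\omega_{L+1}\le2^{-k}.$$
Put $\nu=\sum_\ell\nu_\ell\le(k+1)2^{-k}$. The total weight $Z=\sum_\ell\pi_\ell+\nu$ satisfies $Z\ge1$ and $Z\ge\sum_\ell N_\ell$.

**Equilibrium.** Let $x_j^\ell$ and $z_j^\ell$ be agent $j$'s strategies as a level-$\ell$ worker and control. With sums over $\ell\le L$ and all agents $i$, define
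$$G(x)=\sum_{\ell,i}\frac{\pi_\ell}{n}\big[W(x_i^\ell,x_{-i}^{\ell+1})-b_\ell T_i(x_i^\ell,x_{-i}^{\ell+1})\big],$$
$$\Phi(x,z)=G(x)+\sum_{\ell,i}\omega_\ell\big[U_i(x_i^\ell,x_{-i}^{\ell+1})-U_i(z_i^\ell,x_{-i}^{\ell+1})\big]-\omega_{L+1}\sum_iK_i(x_i^{L+1}).$$
Multiply agent $j$'s utility by $Z$ and split it by role and level. The part that depends on $x_j^\ell$ has three pieces.

- Payments (a) minus costs give $\sigma_\ell\omega_\ell U_j(x_j^\ell,x_{-j}^{\ell+1})$ if $\ell\le L$. They give $-\sigma_\ell\omega_\ell K_j(x_j^\ell)$ if $\ell=L+1$.
- For $\ell\ge2$, payments (b) give $\sigma_\ell\omega_{\ell-1}\sum_{i\ne j}\big[T_i(x_i^{\ell-1},x_{-i}^\ell)+H-T_i(z_i^{\ell-1},x_{-i}^\ell)\big]$.
- Payments (c) give a constant plus $\sigma_\ell$ times the terms of $G$ that contain $x_j^\ell$.

As a function of $x_j^\ell$, the sum is $\sigma_\ell\Phi$ plus a constant. The part that depends on $z_j^\ell$ is $(\nu_\ell/n)U_j(z_j^\ell,x_{-j}^{\ell+1})$, a negative multiple of $\Phi$ plus a constant. By Lemma 1, a maximizer $x^*$ of $\min_z\Phi$ extends to an equilibrium of $C'$.

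**Value.** Taking $z_i^\ell=x_i^{*\ell}$ shows that $G(x^*)\ge\min_z\Phi(x^*,z)$. If all levels play $s$, then
$$G\ge(Z-\nu)W(s)-Z\sum_iT_i(s)\ge ZP(s)-\nu R.$$
Comparing $x^*$ with this profile gives
$$G(x^*)\ge ZP(s)-\nu R-(k+1)2^{k^2}\mathrm{Reg}(s)-nR2^{-k}.$$

**Profit.** The function $G$ accounts for the rewards and the payments (a) in trials. Weighted by scene, the remaining payments are at most $\nu H$ for (a), $8n^2\nu H$ for (b), and $10n^2B2^{-k}$ for (c). Together with $\nu R+nR2^{-k}$, they sum to at most
$$n^2B2^{-k}\big(8.5(k+1)+10.5\big)\le28kn^2B2^{-k}.$$
Dividing by $Z\ge1$ completes the proof. □

### A.9 Proof of Theorem 8

Both parts use two outcomes and normalized units.

**Part (1).** Each agent chooses $a_i\in\{0,\dots,N\}$ at cost $a_i/(2nN)$, with $N$ large. The success probability is
$$f(a)=\frac1N\max\Big\{0,\,-\log_2\sum_i2^{-a_i}\Big\}\le\frac{\min_ia_i}{N}.$$
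Pay each agent $1/(2n)$ on success. No profile then gives an agent positive utility. At $(N,\dots,N)$ we have $f=1-(\log_2n)/N$, so the regret is at most $(\log_2n)/(2N)$ and the profit is $f/2$. These tend to 0 and $1/2$.

Now take an equilibrium of a contract with payments at most $1/4$. Let $w_i=2^{-a_i}/\sum_j2^{-a_j}$. Lowering $a_i$ by one lowers $f$ by at most $w_i/(N\ln2)$, and leaves it unchanged if $f(a)=0$. Also, $f(a)>0$ implies $a_i>0$. Agent $i$ cannot gain by lowering his action by one whenever it is positive, so
$$\frac{\Pr[f(a)>0]}{2nN}\le\frac{\mathbb E\big[w_i\mathbf 1[f(a)>0]\big]}{4N\ln2}.$$
Summing over $i$ gives $\Pr[f(a)>0]/2\le\Pr[f(a)>0]/(4\ln2)$. Hence success never occurs.

**Part (2).** Put $\theta=(4\Lambda)^{-J}\le1/64$. Each agent chooses $j\in\{0,\dots,J\}$ at cost $(1-\theta^j)/4$. The success probability is
$$f(j,l)=1-\theta^{\min\{j,l\}}-\tfrac12\theta^j\,\mathbf 1[j=l\ge1].$$
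Pay each agent $1/4$ on success. The profile $s=(J,J)$ has regret $\theta^J/4$ and profit $1/2-3\theta^J/4$.

Take an equilibrium of a contract with payments at most $\Lambda$, and write its profit as $1/2-\delta$. At every profile, each agent's cost is at least $f/4$. So
$$U_1+U_2+\tfrac12\mathbb E[1-f]\le\delta.\tag{2}$$

Fix an agent $i$. Let $\beta$ be his payment on success, and put $e(m_i)=\max\{0,\mathbb E[\beta\mid m_i]-1/4\}$. His utility conditional on $m_i$ is nonnegative, and is at least $\mathbb E[\beta\mid m_i]-\Lambda\mathbb E[1-f\mid m_i]-1/4$. By (2),
$$\mathbb E[e]\le U_i+\Lambda\mathbb E[1-f]\le2\Lambda\delta.\tag{3}$$

Suppose he plays $j\ge1$ with positive probability after $m_i$, and let $l$ be the other agent's action. The difference $f(j,l)-f(j-1,l)$ equals $\theta^{j-1}(1-\theta)$ if $l>j$. Otherwise it lies in $[0,\theta^{j-1}(1-3\theta/2)]$. Since he does not prefer $j-1$,
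$$\frac{1-\theta}{4}\le\Big(1-\frac{3\theta}2\Big)\mathbb E[\beta\mid m_i]+\frac{\theta\Lambda}{2}\Pr[l>j\mid m_i].$$
Substituting $\mathbb E[\beta\mid m_i]\le1/4+e(m_i)$ gives
$$\Pr[l>j\mid m_i]\ge\frac1{4\Lambda}-\frac{2e(m_i)}{\theta\Lambda}.$$

Let $Q_j=\min_i\Pr[a_i\ge j]$. Given $m_i$, the two actions are independent. Averaging over the event $a_i\ge j$ and using (3), we get
$$Q_{j+1}\ge\frac{Q_j}{4\Lambda}-\frac{4\delta}{\theta}\qquad(1\le j\le J).$$
By (2), $Q_1\ge\mathbb E[f]\ge1-2\delta$, while $Q_{J+1}=0$. Iterating gives $0\ge(1-2\delta)\theta-16\delta/(3\theta)$, and so $\delta\ge\theta^2/6$. The loss relative to $s$ is at least $\theta^2/6-3\theta^J/4\ge\theta^2/7$. □
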